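# Global Convergence in Polynomially Many Iterations for a Class of Dithered BCA Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—The fixed points of the instantaneous Bounded Component Analysis (BCA) algorithms are known to be perfect separators or saddle points, provided that the mixtures are noiseless and the source samples contain all vertices of their bounding box. This article strengthens that characterization to a global convergence theorem for real sources. The BCA iteration is first run with a small Gaussian dither and a gain control, and then without them, using geometrically decreasing steps. From any invertible normalized initial matrix, it converges to a perfect separator with any prescribed probability below one. The iteration count is polynomial in the number of sources, the conditioning of the mixing and initial matrices, the inverse failure probability, and the logarithm of the inverse accuracy. If noise or missing vertices change the output ranges by an inverse-polynomially small relative error, the guarantee persists with residual crosstalk at most linear in that error, although false local maxima can then exist. We also show that, without modification, one of the algorithms converges to a mixing saddle point from a set of initial matrices of positive measure, for slowly vanishing steps.

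**Index terms**—Bounded Component Analysis, Dependent Source Separation, Global Convergence, Subgradient Methods

## I. INTRODUCTION

Blind Source Separation (BSS) asks for the recovery of signals from their mixtures when the mixing system is unknown [2]. Some structural assumption has to replace the missing information, and the classical choice is statistical independence. For bounded sources, the output ranges provide a separation criterion [3]. Cruces [4] observed that the sources then only need to fill the corners of a box, whether or not they are independent. This is the basis of Bounded Component Analysis (BCA). Erdogan [5] introduced the volume ratio objectives $J_1$ and $J_{2,r}$, together with subgradient algorithms for them. Identifiability results for determinant criteria have since been extended in [6], [7].

Less is known about what the algorithms do. Pham and Vrins [8] proved that the ideal range criterion has no mixing local maxima. Inan, Erdogan and Cruces [1] proved that, under ideal assumptions and for a centered choice of subgradients, each fixed point of the algorithms of [5] is a perfect separator or a saddle point. They suggested that small perturbations would lead the iterates to a separator. They left convergence as an open problem, and examined nonideal data by simulation.

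General results on nonsmooth saddle points do not settle this problem. The avoidance theorems of [9], [10] require an active manifold. The complexity bounds of [11] require a Moreau envelope with a locally Lipschitz Hessian. BCA has degenerate saddle points that fall outside this framework. The recent work [12] dispenses with strict complementarity for a randomized proximal reweighting method. However, no saddle avoidance theorem suffices for nonideal BCA data, because arbitrarily small errors can create false local maxima (see Example 2 below, and [13] for this phenomenon in general).

This article contains three results.

- **Theorem 1** extends the characterization of [1] to all Clarke stationary points of the ideal objectives. Those that do not separate attain at most half of the optimal value.
- **Theorem 2**, the main result, proves global convergence of the dithered, gain-controlled iteration for $J_1$, $J_{2,1}$, $J_{2,2}$ and $J_{2,\infty}$. The iteration count is polynomial, and inverse-polynomially small range errors are allowed.
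- **Theorem 3** shows that the unmodified $J_{2,\infty}$ algorithm can fail under random initialization, for steps of order $t^{-\alpha}$ with $\alpha<1/4$.

Several ideas in the proofs have earlier sources. Zhang, Liang and Charikar [14] used divergences of vector fields to show that Langevin iterations pass over saddle points and shallow local optima. Our entropy argument is a nonsmooth counterpart of the stationarity analysis in [15]. Geometric steps near a sharp optimum come from [16], [17]. The key new ingredient is a pair of exact identities for the BCA objectives (Lemma 2). They bound the crosstalk directly, without examining any individual saddle point.

Sections II and III describe the setup and the algorithms. Section IV treats stationary points, Section V global convergence, and Section VI the unmodified iteration. Section VII concludes, and the longer proofs are in the Appendix.

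*Notation:*

| Notation | Meaning |
|---|---|
| $C_m$ | $m$th row of a matrix $C$ |
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Euclidean (Frobenius) inner product and norm |
| $\lVert\cdot\rVert_{\rm op}$ | operator norm |
| $e_m$ | $m$th standard basis column vector |
| $\partial_Y$ | derivative in the direction $Y$ |
| $p\ge2$ | number of sources |
| $W$ | separator matrix |
| $Q$ | mapping from unit-range sources to outputs |

## II. BOUNDED COMPONENT ANALYSIS SETUP

The observations are $y(k)=Hs(k)+\nu(k)$, $k=1,\dots,N$, with real sources $s(k)\in\mathbb R^p$, noise $\nu(k)$, and an invertible matrix $H$. Noiseless overdetermined mixtures reduce to this case in an orthonormal basis of the signal subspace.

Let $\Lambda$ be the diagonal matrix of the positive source ranges, and put $A=H\Lambda$. The algorithms do not depend on the overall scale of the data, so we take $\|A\|_{\rm op}=1$. Then $\kappa=\|A^{-1}\|_{\rm op}$ is the condition number. For a row vector $w$ and an invertible separator $W$, define

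$$\mathcal R(w)=\max_k wy(k)-\min_k wy(k),\qquad R_m=\mathcal R(W_m),\qquad Q=WA,\qquad \ell_m=\|Q_m\|_1 .$$

**Assumption (A$_\eta$):** For some $0\le\eta<1/2$ and all $w$,

$$\big|\mathcal R(w)-\|wA\|_1\big|\le\eta\|wA\|_1 .$$

In [1] there is no noise, and the samples contain every vertex of their bounding box. This gives $\eta=0$. More generally, (A$_\eta$) holds if $\|A^{-1}\nu(k)\|_\infty\le\eta/4$ for all $k$, and each vertex $v$ has a sample with $\|\Lambda^{-1}(s(k)-v)\|_\infty\le\eta/4$. Independence is not assumed.

We measure separation by the *crosstalk*

$$\chi(W)=\min_\pi\sum_m\big(1-a_{m\pi(m)}\big),\qquad a_{mj}=|Q_{mj}|/\ell_m,$$

where $\pi$ ranges over permutations. It vanishes exactly at the perfect separators.

## III. ITERATIVE BCA ALGORITHMS

Up to constant factors, the objectives of [5] are

$$J_1=\frac{|\det Q|}{\prod_m R_m},\qquad J_{2,r}=\frac{|\det Q|}{(p^{-1/r}\|R\|_r)^p},\quad r\in\{1,2,\infty\}.$$

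Let $J$ denote any one of them. The *imbalance* $\mathcal I=\log(J_1/J)$ is nonnegative by the power mean inequality. For $\eta=0$, the maximum of $J$ is $1$.

The Clarke subdifferential of $\log J$ consists of the matrices

$$G=W^{-T}-\sum_m\frac{\theta_m}{R_m}e_mb_m^T. \tag{1}$$

Here $b_m$ is a subgradient of $\mathcal R$ at $W_m$, that is,

$$W_mb_m=R_m,\qquad wb_m\le\mathcal R(w)\quad\text{for all }w. \tag{2}$$

The weights are $\theta_m=1$ for $J_1$, and $\theta_m=pR_m^r/\|R\|_r^r$ for $r=1,2$. For $r=\infty$ they are nonnegative, sum to $p$, and are supported on the largest ranges. In all cases

$$\langle G_m,W_m\rangle=1-\theta_m,\qquad\sum_m\theta_m=p. \tag{3}$$

The BCA iteration is

$$W^{(t+1)}=W^{(t)}+\mu^{(t)}G^{(t)}. \tag{4}$$

We allow any choice of $G^{(t)}$ in (1), including the centered choice of [1].

## IV. STATIONARY POINT CHARACTERIZATION

### A. Examples

*Example 1 (a degenerate stationary point).* Let $\eta=0$, $A=I$, and

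$$Q=\frac12\begin{bmatrix}0&1&1\\1&-1&0\\1&0&-1\end{bmatrix},\qquad Q^{-T}=\begin{bmatrix}1&1&1\\1&-1&1\\1&1&-1\end{bmatrix}.$$

Each row of $Q^{-T}$ is a subgradient of the $\ell_1$ norm at the corresponding row of $Q$, so $Q$ is Clarke stationary. It is not covered by [1], whose condition is $\operatorname{sign}(Q)Q^T=I$. Zero is a vertex of the three-dimensional subdifferential of $\log J_1$, so strict complementarity fails.

*Example 2 (false local maxima for every $\eta>0$).* Let $A=I$, and take the eight samples $\frac12(\pm1,\pm(1-2\eta))$ and $\frac12(\pm(1-2\eta),\pm1)$. Then $\mathcal R(w)=\|w\|_1-2\eta\min_j|w_j|$, so (A$_\eta$) holds. For small $x,y$,

$$J_1\left(\begin{bmatrix}1+x&1-x\\1+y&-1+y\end{bmatrix}\right)=\frac{1-xy}{2(1-\eta+\eta|x|)(1-\eta+\eta|y|)} .$$

Thus $x=y=0$ is a mixing local maximum, strict up to row scaling. It is also a local maximum of $J_{2,r}$, since $J_{2,r}\le J_1$ with equality there.

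### B. Characterization of All Clarke Stationary Points

**Theorem 1:** Let $\eta=0$, and let $W$ be a Clarke stationary point of $\log J$ that is not a perfect separator. Let $k$ be the number of rows of $Q$ with more than one nonzero entry. Then $k\ge2$ and $J(W)\le2^{-k/2}$. Moreover, there are matrices $V_\pm$ such that $J(W+tV_\pm)=(1\pm t^2)J(W)$ for small $|t|$.

*Proof:* By (3), $G=0$ forces $\theta_m=1$. Let $\tilde Q$ have rows $Q_m/\ell_m$, and put $S=\tilde Q^{-T}$. By (1), $S_m$ is a subgradient of the $\ell_1$ norm at $\tilde Q_m$. Hence $|S_{mj}|\le1$ and $S_{mj}\tilde Q_{mj}=a_{mj}$. The diagonal of $S^T\tilde Q=I$ shows that each column of $(a_{mj})$ sums to one. In particular, $k=0$ would make $W$ a perfect separator.

Take any entry with $0<a_{mj}<1$. Some $n\ne m$ has $0<a_{nj}<1$, so $k\ge2$. From $|S_{nj}|=1$ and $\langle S_n,\tilde Q_m\rangle=0$ we obtain $a_{mj}\le1-a_{mj}$. Each of the $k$ mixing rows therefore satisfies $\|\tilde Q_m\|^2\le1/2$. Hadamard's inequality gives $J\le|\det\tilde Q|\le2^{-k/2}$.

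Now add $t(S_{mj}e_j^T-\tilde Q_m)$ to row $m$ of $\tilde Q$, and $\mp t(S_{nj}e_j^T-\tilde Q_n)$ to row $n$. For small $|t|$, all row $\ell_1$ norms are preserved. After right multiplication by $S^T$, the other rows are rows of $I$. The principal block on $\{m,n\}$ has unit diagonal and off-diagonal entries $tS_{mj}S_{nj}$ and $\mp tS_{mj}S_{nj}$. So the determinant is multiplied by $1\pm t^2$. ∎

Block diagonal matrices with $2\times2$ Hadamard blocks attain the bound for every even $k\le p$. The normalized stationary points are Auerbach bases of $\ell_1^p$; see [18] for that viewpoint.

## V. GLOBAL CONVERGENCE OF DITHERED BCA ALGORITHMS

### A. The Algorithm

Divide $W$ into *blocks* $W_{[i]}$. These are the rows for $J_1$, and the whole matrix for $J_{2,r}$. Rescaling a block does not change $J$. Define

$$\psi(W)=\tfrac14\sum_i\big(\|W_{[i]}\|^2-1\big)^2 .$$

The algorithm has two parameters, an integer $\beta$ and a number $M$.

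**Stage 1.** Put $\sigma=\beta^{-5}$, $\mu=\beta\sigma^2/2$ and $T=\beta^{13}$. For $0\le t<T$, let

$$W^{(t+1)}=W^{(t)}+\mu\big(G^{(t)}-\nabla\psi(W^{(t)})\big)+\sigma\,\Xi^{(t)}, \tag{5}$$

where all entries of the matrices $\Xi^{(t)}$ are independent standard Gaussians.

**Stage 2.** Let $\hat W^{(0)}$ maximize $J$ among $W^{(1)},\dots,W^{(T)}$. Starting there, generate $\hat W^{(t)}$ by the original iteration (4), with

$$\mu^{(t)}=\tfrac14M^{-7}\lambda^t,\qquad\lambda=1-M^{-5}.$$

The gain control $\nabla\psi$ only rescales blocks. By scale invariance, it amounts to a blockwise adaptation of the step and dither sizes. For $t\ge1$ the matrix $W^{(t)}$ has a density, so it is almost surely invertible.

### B. Global Convergence Theorem

The first lemma relates the crosstalk to the quantities

$$\Gamma=\sum_j\sum_{m\ne n}a_{mj}a_{nj},\qquad \Delta=\frac{|\det Q|}{\prod_m\ell_m}.$$

**Lemma 1:** $\chi\le p^3\Gamma$, and $p^{-3}\Gamma\le1-\Delta\le2\chi$.

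*Proof:* If $\Gamma\ge p^{-2}$, then $\chi\le p\le p^3\Gamma$. Otherwise choose $\pi(m)$ with $a_{m\pi(m)}\ge1/p$. This map must be injective, and

$$\Gamma\ge\sum_ma_{m\pi(m)}\sum_{n\ne m}a_{n\pi(m)}\ge\chi/p .$$

Next, $\Delta$ is at most the permanent of $(a_{mj})$. The permanent is the probability that independent column indices, drawn with the distributions given by the rows, are distinct. Hence $\Delta\le1-a_{mj}a_{nj}$ for $m\neq n$, which gives $\Gamma\le p^3(1-\Delta)$.

Finally, after a signed permutation of columns, the row-normalized $Q$ is $I+E$ with $\sum|E_{mj}|=2\chi$. The moduli of the eigenvalues of $E$ sum to at most its nuclear norm, hence to at most $2\chi$. So $\Delta\ge1-2\chi$. ∎

The second lemma carries the saddle structure of Theorem 1 over to nonstationary points and nonideal data. Put

$$B=Q^{-T},\qquad\rho_{mj}=Q_{mj}B_{mj},\qquad u_{mj}=\rho_{mj}-a_{mj},$$

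$$Y^{mj}=e_m\big(Q_{mj}e_j^T-a_{mj}Q_m\big)A^{-1}.$$

**Lemma 2:** Assume (A$_\eta$), let $Q$ be invertible with no zero entries, and write $Y=Y^{mj}$. Then

$$|\langle G,Y\rangle-u_{mj}|\le4p\eta, \tag{6}$$

$$\partial_Yu_{mj}=u_{mj}(1-\rho_{mj}-a_{mj}),\qquad\partial_Yu_{nj}=-\rho_{mj}\rho_{nj}\quad(n\ne m). \tag{7}$$

*Proof:* For $|t|\le1$, the row $(W_m+tY_m)A$ has $\ell_1$ norm $\ell_m$. By (2) and (A$_\eta$),

$$\pm Y_mb_m\le\mathcal R(W_m\pm Y_m)-R_m\le2\eta\ell_m .$$

Since $\langle W^{-T},Y\rangle=\langle B,YA\rangle=u_{mj}$, this proves (6).

Along $Y$ we have $\partial_YQ_{mj}=Q_{mj}(1-a_{mj})$ and $\partial_Ya_{mj}=a_{mj}(1-a_{mj})$, while the other rows of $Q$ are constant. Differentiating the inverse gives

$$\partial_YB_{nj}=-(Q_{mj}B_{nj}-a_{mj}\delta_{mn})B_{mj}.$$

Thus $\partial_Y\rho_{mj}=\rho_{mj}(1-\rho_{mj})$, and $\partial_Y\rho_{nj}=-\rho_{mj}\rho_{nj}$ for $n\ne m$. This yields (7). ∎

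We can now state the main result.

**Theorem 2:** There are absolute constants $c,C$ with the following property. Let $J$ be any of $J_1,J_{2,1},J_{2,2},J_{2,\infty}$. Let $W^{(0)}$ be any invertible matrix with unit-norm blocks, and let

$$K\ge\max\{p,\ \kappa,\ \|(W^{(0)})^{-1}\|_{\rm op}\},\qquad M=K^c,\qquad\beta\ge K^C .$$

If (A$_\eta$) holds with $\eta\le1/\beta$, then:

1. Stage 1 satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\,\chi(W^{(t)})\le\frac{K^C}{\beta}.$$
2. With probability at least $1-K^C/\beta$, the sequence $\hat W^{(t)}$ converges to an invertible matrix, and
$$\chi(\hat W^{(t)})\le\lambda^t+K^C\eta\qquad\text{for all }t\ge0 .$$
In particular, the limit is a perfect separator when $\eta=0$.

*Proof:* See Appendices A–C.

### C. Remarks About Theorem 2

For ideal data, crosstalk $\varepsilon$ is reached with probability $1-\delta$ within

$$\lceil K^C/\delta\rceil^{13}+\lceil K^{5c}\log(1/\varepsilon)\rceil$$

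iterations. The initial matrix may be a saddle point of [1], the degenerate point of Example 1, or, for small $\eta$, the false local maximum of Example 2. A multiple of the identity is always admissible, and then $K=\max\{p,\kappa\}$ suffices.

The proof shows that time averages of (5) nearly obey the integration by parts formula of the density proportional to $J^\beta e^{-\beta\psi}$. The first identity in (7) then forces $\rho_{mj}\approx a_{mj}$. The second forces $\rho_{mj}\rho_{nj}\approx0$ on average. Together they say that no two outputs share a source.

The exponents are large and have not been optimized, so the parameters are not tuning advice. The theorem counts iterations on a given data set. It does not bound the number of random samples needed for (A$_\eta$).

## VI. FAILURE OF THE UNMODIFIED ITERATION

The experiments in [1] suggest that (4) converges globally when the steps tend to zero and have a divergent sum. For this class of algorithms and steps as a whole, that is false, even with random initialization.

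**Theorem 3:** Let $p=2$ and $\eta=0$, and let $A$ be diagonal with distinct positive entries. Fix $\mu_0>0$ and $0\le\alpha<1/4$. For every sufficiently large $t_0$ there is a nonempty open set $\mathcal U$ such that, for almost every $W^{(0)}\in\mathcal U$, iteration (4) for $J_{2,\infty}$ with $\mu^{(t)}=\mu_0(t+t_0)^{-\alpha}$ satisfies

$$\frac{Q^{(t)}}{\|Q^{(t)}\|}\longrightarrow\frac12\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$

*Proof:* See Appendix D.

The limit is one of the saddle points of [1]. The largest range switches between the two outputs within each pair of steps, and this oscillation cancels the instability. Attraction caused by discrete oscillations was exhibited in [19], [20] for specially constructed functions that are not subdifferentially regular. Here $-\log J$ is locally weakly convex. Theorem 3 makes no claim about $J_1$, or about steps of order $1/t$.

## VII. CONCLUSION

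With dither and gain control, the real instantaneous BCA algorithms separate ideal mixtures in polynomially many iterations. The guarantee survives inverse-polynomially small range errors, although the separator-or-saddle characterization does not. Without modification, the $J_{2,\infty}$ algorithm can converge to a saddle point with positive probability. Practical exponents, and the behavior of the undithered $J_1$ algorithm, remain open.

## APPENDIX

In Appendices A and C, $O(x)$ denotes a quantity of norm at most $K^{c'}x$ for an absolute constant $c'$. These constants do not depend on $c$ or $C$, which are chosen afterwards.

### A. The Iterates Remain Well Conditioned

Write $g=G-\nabla\psi$ and $\phi_1=32\psi$. If $\phi_1\le2$, all squared block norms lie in $[1/2,3/2]$. We have $\|b_m\|\le2\sqrt p$ and $R_m\ge\|W_m\|/(2\kappa)$. For $J_{2,r}$ we also have $\theta_m/R_m\le p/\|R\|_\infty$. Consequently $\|g-W^{-T}\|\le L_0$ on $\{\phi_1\le2\}$, for some $L_0=O(1)$. Define

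$$\phi_2=\frac{\|W^{-1}\|^2}{p(L_0+K)^2},\qquad\Omega_s=\{\phi_1\le s,\ \phi_2\le s\}.$$

Then $W^{(0)}\in\Omega_1$.

**Lemma 3:** Under the hypotheses of Theorem 2, the event $\mathcal E=\{W^{(t)}\in\Omega_2\text{ for all }t\le T\}$ has probability at least $1-\beta^{-2}$.

*Proof:* By (3), $G\perp\nabla\psi$. So on $\Omega_2$,

$$\langle\nabla\phi_1,g\rangle=-32\|\nabla\psi\|^2\le-2\phi_1 .$$

Let $s_i$ be the singular values of $W$, and put $S=(\sum s_i^{-4})^{1/4}$. The gradient of $\|W^{-1}\|^2$ is $-2W^{-T}W^{-1}W^{-T}$. Its inner product with $g$ is at most $-2S^4+2L_0S^3$. If $\phi_2\ge1$, then $S\ge L_0+K$, and this is at most $-1$.

Hence there is $L=O(1)$ with the following properties, for $i=1,2$:

- $\|g\|\le L$ on $\Omega_2$.
- $\langle\nabla\phi_i,g\rangle\le-1/L$ on $\Omega_2\cap\{\phi_i\ge1\}$.
- The gradient and Hessian of $\phi_i$ have norm at most $L$ within distance $1/L$ of $\Omega_2$.

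Let $\tau$ be the first exit time from $\Omega_2$. Consider the inequalities

$$\|\Xi^{(s)}\|^2\le\sqrt\beta,\qquad\sigma\sum_{k=s}^{t-1}1_{k<\tau}\langle\nabla\phi_i(W^{(k)}),\Xi^{(k)}\rangle\le\frac14+\frac{\mu(t-s)}{2L} \tag{8}$$

for $0\le s<t\le T$ and $i=1,2$. The martingale in (8) is sub-Gaussian with variance parameter $(t-s)\sigma^2L^2$. The square of its threshold is at least $\mu(t-s)/(2L)$. Thus some inequality in (8) fails with probability at most

$$T\,2^{p^2/2}e^{-\sqrt\beta/4}+2T^2e^{-\beta/(8L^3)}\le\beta^{-2}.$$

Suppose that (8) holds and $\tau\le T$. Every step up to time $\tau$ has squared length at most $2\mu^2L^2+2\sigma^2\sqrt\beta\le\mu/L^2$. Choose $i$ with $\phi_i(W^{(\tau)})>2$, and let $s-1$ be the last earlier time with $\phi_i\le1$. Then $\phi_i(W^{(s)})\le1+\sqrt\mu\le5/4$. For $s\le k<\tau$, Taylor's formula bounds the increment of $\phi_i$ by

$$-\frac{\mu}{2L}+\sigma\langle\nabla\phi_i(W^{(k)}),\Xi^{(k)}\rangle .$$

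Summing and using (8) gives $\phi_i(W^{(\tau)})\le3/2$, a contradiction. ∎

### B. Approximate Integration by Parts

In this appendix, $O(\cdot)$ hides a fixed polynomial in $L$ and $d$. We write $\overline{\mathbb E}=\frac1T\sum_{t=1}^T\mathbb E$. The parameters $\sigma,\mu,T$ are those of Stage 1, with $\beta\ge2$.

**Lemma 4:** Let $F:\mathbb R^d\to\mathbb R$ and $X:\mathbb R^d\to\mathbb R^d$ be bounded by $L\ge1$ and $L$-Lipschitz, and let $F-\frac L2\|\cdot\|^2$ be concave. Let $x_1$ be Gaussian with covariance $\sigma^2I$, and let

$$x_{t+1}=x_t+\mu g_t+\sigma\xi_t,\qquad g_t=\nabla F(x_t),$$

with independent standard Gaussian vectors $\xi_t$. Then

$$\overline{\mathbb E}\big[\operatorname{div}X(x_t)+\beta\langle g_t,X(x_t)\rangle\big]=O(1/\beta).$$

*Proof:* Each $x_t$ has a density, so the derivatives exist almost surely. Define

$$F_s(x)=\mathbb E F(x+\sqrt s\,\sigma\xi),\qquad\tilde g=\int_0^1\nabla F_s\,ds .$$

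Gaussian integration by parts gives $\|\nabla^2F_s\|_{\rm op}\le L/(\sigma\sqrt s)$. Thus $\tilde g$ is bounded by $L$ and is $2L/\sigma$-Lipschitz. The heat equation gives

$$\operatorname{div}\tilde g=2(F_1-F)/\sigma^2. \tag{9}$$

*Step 1: smoothing changes the gradient little on average.* The function

$$\varphi_t(v)=F(x_t)+\langle g_t,v\rangle+\tfrac L2\|v\|^2-F(x_t+v)$$

is convex and nonnegative. Put

$$\omega_t=\mathbb E_\xi\varphi_t(2\sigma\xi)=F(x_t)-F_4(x_t)+2Ld\sigma^2 .$$

Since $\mathbb EF(x_{t+4})\le\mathbb EF_4(x_t)+4\mu L^2$, telescoping gives $\overline{\mathbb E}\,\omega_t=O(\beta^{-9})$.

For $0<s\le2$, split $2\sigma\xi=v+v'$ into independent centered Gaussians with covariances $s\sigma^2I$ and $(4-s)\sigma^2I$. Convexity and nonnegativity give

$$\varphi_t(v+v')\ge\max\{0,\langle\nabla\varphi_t(v),v'\rangle\}.$$

Taking expectations yields $\mathbb E_v\|\nabla\varphi_t(v)\|\le2\omega_t/\sigma$. Therefore

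$$\mathbb E_v\|\nabla F(x_t+v)-g_t\|=O(\omega_t/\sigma+\sigma).$$

Use this for $s\in[1,2]$, together with Jensen's inequality. The shift by $\mu g_t$ changes $\tilde g$ by $O(\mu/\sigma)=O(\beta^{-4})$. We obtain

$$\overline{\mathbb E}\|\nabla F_1(x_t)-g_t\|+\overline{\mathbb E}\|\tilde g(x_{t+1})-g_t\|=O(\beta^{-4}). \tag{10}$$

*Step 2: the change in $F$.* We have

$$\mathbb E[F(x_{t+1})\mid x_t]=F_1(x_t+\mu g_t)=F_1(x_t)+\mu\langle\nabla F_1(x_t),g_t\rangle+O(\mu^2/\sigma).$$

Telescoping and (10) give

$$\overline{\mathbb E}\big[F_1(x_t)-F(x_t)+\mu\|g_t\|^2\big]=O(\beta^{-13}). \tag{11}$$

*Step 3: the change in entropy.* Let $h$ denote differential entropy, and put $Z=\frac\beta2\tilde g-\beta^{-1}X$. All the entropies below are finite. We have $h(x_{t+1}\mid x_t)=\frac d2\log(2\pi e\sigma^2)$. Comparison with a Gaussian density gives

$$h(x_t\mid x_{t+1})\le\frac d2\log(2\pi\sigma^2)+\frac{\mathbb E\|x_{t+1}+\sigma^2Z(x_{t+1})-x_t\|^2}{2\sigma^2}.$$

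Expand the square, and use $\mathbb E\langle\xi_t,Z(x_{t+1})\rangle=\sigma\mathbb E\operatorname{div}Z(x_{t+1})$. The chain rule for entropy then yields

$$\frac{h(x_{t+1})-h(x_t)}{\sigma^2}\ge-\mathbb E\Big[\operatorname{div}Z(x_{t+1})+\tfrac12\big\|\tfrac\beta2g_t+Z(x_{t+1})\big\|^2\Big]. \tag{12}$$

We average (12) over $t$. Since $\mathbb E\|x_{T+1}-\mathbb Ex_1\|^2\le2T^2\mu^2L^2+2(T+1)d\sigma^2$, the maximum entropy bound gives $h(x_{T+1})-h(x_1)\le O(\log\beta)$. As $T\sigma^2=\beta^3$, the left side averages to at most $O(\beta^{-2})$.

By (10), the vector $\frac\beta2g_t+Z(x_{t+1})$ differs from $\beta g_t-\beta^{-1}X(x_t)$ by an error of average norm $O(\beta^{-3})$. Both vectors have norm $O(\beta)$. Hence

$$\overline{\mathbb E}\,\tfrac12\big\|\tfrac\beta2g_t+Z(x_{t+1})\big\|^2=\overline{\mathbb E}\Big[\tfrac{\beta^2}2\|g_t\|^2-\langle g_t,X(x_t)\rangle\Big]+O(\beta^{-2}).$$

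Replacing $\operatorname{div}Z(x_{t+1})$ by $\operatorname{div}Z(x_t)$ changes the average by $O(\beta/(T\sigma^2))=O(\beta^{-2})$. Using (9), we arrive at

$$\frac1\beta\overline{\mathbb E}\big[\operatorname{div}X(x_t)+\beta\langle g_t,X(x_t)\rangle\big]\le\frac\beta{\sigma^2}\overline{\mathbb E}\big[F_1(x_t)-F(x_t)+\mu\|g_t\|^2\big]+O(\beta^{-2}).$$

The right side is $O(\beta^{-2})$ by (11). The same bound for $-X$ completes the proof. ∎

### C. Proof of Theorem 2

*1) Localization.* Fix a smooth function $\zeta_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. Put $\zeta=\zeta_0(\phi_1)\zeta_0(\phi_2)$ and $F=\zeta\cdot(\log J-\psi)$, both extended by zero to singular matrices. The first two derivatives of $\zeta$ are $O(1)$, and $F$ is bounded and Lipschitz with constants $O(1)$.

Near $\Omega_4$, the function $\log J-\psi$ is a smooth function with Hessian $O(1)$, minus positive multiples of logarithms of convex functions. Those convex functions are $O(1)$-Lipschitz and bounded below by $1/O(1)$. Their subgradient inequalities give $\log J-\psi$ a local affine upper bound with remainder $O(\|v\|^2)$ for displacements $v$. Multiplication by $\zeta\ge0$ preserves this property. So $F$ satisfies the hypotheses of Lemma 4 with $L=O(1)$ and $d=p^2$.

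Start the chain of Lemma 4 at $W^{(1)}$, and drive it with the noise of (5). On $\mathcal E$ the two chains coincide. For a function $f$ on $\Omega_2$, write

$$[f]=\frac1T\sum_{t=1}^T\mathbb E\big[1_{\mathcal E}f(W^{(t)})\big].$$

Let $X$ be bounded and locally Lipschitz near $\Omega_4$, with constants $O(1)$. Apply Lemma 4 to $\zeta X$. By Lemma 3, the complement of $\mathcal E$ contributes $O(\beta\cdot\beta^{-2})$. Therefore

$$\big[\operatorname{div}X+\beta\langle G-\nabla\psi,X\rangle\big]=O(1/\beta). \tag{13}$$

*2) Stage 1.* Let $\Pi$ be the orthogonal projection that removes from each block its component along $W_{[i]}$. By (3), $\Pi(G-\nabla\psi)=G$.

Take $Y=Y^{mj}$ and $X=u_{nj}\Pi Y$ in (13). Since $u_{nj}$ is invariant under row scaling, almost everywhere

$$\operatorname{div}X=\partial_Yu_{nj}+u_{nj}\operatorname{div}(\Pi Y)=\partial_Yu_{nj}+O(|u_{nj}|).$$

Using (6) and $\beta\eta\le1$, we get

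$$\big[\partial_Yu_{nj}+\beta u_{nj}u_{mj}\big]=O\big([\,|u_{nj}|\,]+1/\beta\big). \tag{14}$$

For $n=m$, (7) gives $\partial_Yu_{mj}=O(|u_{mj}|)$. Thus $\beta[u_{mj}^2]=O([u_{mj}^2]^{1/2}+1/\beta)$, and so

$$[u_{mj}^2]=O(\beta^{-2}).$$

For $n\ne m$, (7), (14) and the Cauchy–Schwarz inequality now give $[\rho_{mj}\rho_{nj}]=O(1/\beta)$. Since $a=\rho-u$, we obtain $[\Gamma]=O(1/\beta)$. By Lemma 1, $[\chi]=O(1/\beta)$. Lemma 3 and the bound $\chi\le p$ complete the proof of part 1.

To control the imbalance, take $X=-\Pi(\operatorname{diag}(\log R_m)W)$. By (3),

$$\langle G-\nabla\psi,X\rangle=\sum_m(\theta_m-1)\log R_m\ge\mathcal I .$$

This is an equality for $J_1$ and $J_{2,\infty}$. For $r=1,2$, the difference is $r^{-1}\sum_m\theta_m\log\theta_m\ge0$. Hence (13) gives

$$[\chi+\mathcal I]=O(1/\beta). \tag{15}$$

*3) The starting point of Stage 2.* Let $\varepsilon$ be a fixed negative power of $K$, chosen below, and take $C$ so large that $\eta\le\varepsilon$. By (15) and Markov's inequality, with probability $1-O(1/(\varepsilon\beta))$ the event $\mathcal E$ holds and some iterate has $\chi+\mathcal I\le\varepsilon$. We work on this event.

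We have $\log J=\log\Delta-\mathcal I+O(\eta)$. By Lemma 1, the best iterate $\hat W^{(0)}\in\Omega_2$ has $\chi+\mathcal I=O(\varepsilon)$. For $J_{2,r}$, put $x_m=pR_m/\|R\|_1$. Then $\mathcal I\ge\sum_m(x_m-1-\log x_m)$, so $x_m=1+O(\sqrt\varepsilon)$.

A signed permutation of the columns of $A$ affects neither (A$_\eta$) nor the algorithm. After such a relabeling,

$$\|\hat W^{(0)}-W^\star\|=O(\sqrt\varepsilon),\qquad W^\star=D^\star A^{-1}. \tag{16}$$

Here $D^\star=\operatorname{diag}(\ell_m)$ for $J_1$, and $D^\star=\ell_1I$ for $J_{2,r}$, evaluated at $\hat W^{(0)}$. Both $D^\star$ and its inverse are $O(1)$.

*4) A sharpness inequality.* Let $\mathcal D$ be the subspace of matrices $DA^{-1}$, with $D$ scalar for $J_{2,\infty}$ and diagonal otherwise. Let $W_*=\operatorname{diag}(d_m)A^{-1}$ be the projection of $W$ onto $\mathcal D$, and put $\delta=\|W-W_*\|$. We claim that, for large $c$ and $\eta\le1/M$, every $W$ within distance $1/M$ of $W^\star$ is invertible and satisfies

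$$\|G\|\le M,\qquad\chi\le M\delta,\qquad\langle G,W_*-W\rangle\ge\delta/M-M\eta. \tag{17}$$

In this ball, $d_m$, $Q_{mm}$, $\ell_m$ and $R_m$ all equal $D^\star_{mm}(1+O(1/M))$. Also $o=\sum_{m\ne j}|Q_{mj}|$ is $O(\delta)$. Invertibility and the first two bounds follow.

For the third, use $\langle G,W\rangle=0$, the expansion $(Q^{-1})_{mm}=1/Q_{mm}+O(\delta^2)$, and the bound $(W_*)_mb_m\le(1+\eta)d_m$ from (2). They give

$$\langle G,W_*-W\rangle\ge\sum_md_m\Big(\frac1{Q_{mm}}-\frac1{\ell_m}\Big)+\sum_m(1-\theta_m)\frac{d_m}{\ell_m}-O(\delta^2+\eta).$$

The first sum is at least $o/O(1)$. The second depends on the objective.

- For $J_1$ it vanishes, and $\delta\le\kappa o$.
- For $r=1,2$ it equals $\sum_m(1-\theta_m)(d_m/\ell_m-1)=O(\delta/M)$, and again $\delta\le\kappa o$.
- For $r=\infty$ the $d_m$ are equal, and $\theta_m>0$ implies $\ell_m\ge\ell_{\max}-O(\eta)$. With $o'=\sum_m(\ell_{\max}-\ell_m)$, the sum is at least $o'/O(1)-O(\eta)$. Moreover, $\delta\le\kappa\|Q-\ell_{\max}I\|\le\kappa(2o+o')$.

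In each case the total is at least $\delta/O(1)-O(\delta/M+\eta)$. This proves (17). Fix such a $c$ with $M\ge32$. Then choose $\varepsilon\le1/M$ so that the distance in (16) is at most $M^{-4}$.

*5) Stage 2.* Put $\gamma_t=M^{-4}\lambda^t$, so that $\mu^{(t)}=\gamma_t/(4M^3)$. While (17) applies, the path length from time $t$ onward is at most

$$\sum_{s\ge t}M\mu^{(s)}=\gamma_tM^3/4 .$$

Since $M^{-4}+1/(4M)<1/M$, the iterates stay in the ball and converge.

Let $\delta_t$ be the distance from $\hat W^{(t)}$ to $\mathcal D$. We have $\delta_0\le\gamma_0$. Suppose that $\delta_t\le\gamma_t$ and $\gamma_t\ge4M^2\eta$. If $\delta_t\le\gamma_t/2$, then $\delta_{t+1}\le3\gamma_t/4\le\gamma_{t+1}$. Otherwise (17) gives

$$\delta_{t+1}^2\le\gamma_t^2-2\mu^{(t)}\frac{\gamma_t}{4M}+(M\mu^{(t)})^2=\gamma_t^2\Big(1-\frac1{16M^4}\Big)\le\gamma_{t+1}^2 .$$

So $\delta_t\le\gamma_t$ up to and including the first time at which $\gamma_t<4M^2\eta$. Afterwards the path length bound gives $\delta_t\le2M^5\eta$. By (17), $\chi(\hat W^{(t)})\le\lambda^t+2M^6\eta$ for all $t$. Enlarging $C$ proves part 2. ∎

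### D. Proof of Theorem 3

Notation here is local, and $O(\cdot)$ constants depend only on $A$ and $\alpha$. Rescale so that $A=\operatorname{diag}(a_1,a_2)$ with $2a_1a_2=1$. Let $P$ exchange the two coordinates, and put

$$a=(a_1,a_2)^T,\qquad\bar a=Pa,\qquad N=\|a\|^2>1,\qquad D=N^2-1 .$$

Then $a\cdot\bar a=1$, and $a,\bar a$ are linearly independent.

Write the rows of $W$ as $(v+d)^T$ and $(v-d)^T\operatorname{diag}(1,-1)$. Suppose that $v\pm d$ have positive entries and $s=\operatorname{sign}(a\cdot d)\ne0$. With primes denoting the next iterate, (4) reads

$$v'=v+\mu\Big(\frac{Pv}\Delta-\frac aR\Big),\qquad d'=d-\mu\Big(\frac{Pd}\Delta+\frac{sa}R\Big), \tag{18}$$

where $\Delta=v^TPv-d^TPd$ and $R=a\cdot v+|a\cdot d|$.

Introduce the coordinates

$$v=\rho(\bar a+he)\ \text{ with }e\perp\bar a,\qquad d=\rho hx,\qquad h=\mu/\rho^2,\quad\rho>0,$$

and the scalars

$$\epsilon=a\cdot e,\quad z=a\cdot x,\quad k=\bar a\cdot x,\quad\vartheta=\frac{\alpha}{(t+t_0)h^2},\quad m=\frac{v\cdot d}\mu,\quad\tilde m=m+\frac{N^2-\vartheta}Dhz .$$

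We show that, for small $h_*$ and $z\ne0$, the following conditions are preserved by two steps:

$$h\le h_*,\quad h^{-2}\le4(t+t_0),\quad|\epsilon|\le N,\quad|z|\le2Dh,\quad|\tilde m|\le D/8. \tag{19}$$

Since $m=k+h\,e\cdot x$, these conditions imply that $e,x$ are bounded and $k=\tilde m+O(h)$. In particular, $v\pm d$ are positive. They also imply $\vartheta\le4\alpha<1$ and $\mu'/\mu=1-\vartheta h^2+O(h^4)$.

*One step.* For bounded $e,x$, we have $\Delta=\rho^2(1+2h\epsilon+O(h^2))$ and $R=\rho(1+h\epsilon+h|z|)$. Hence

$$\frac{Pv}\Delta-\frac aR=\frac h\rho\big(Pe+(|z|-\epsilon)a+O(h)\big).$$

Substituting in (18) gives

$$\begin{aligned}
\rho'/\rho&=1+h^2|z|/N+O(h^3),\\
\epsilon'&=\epsilon+h\big(D|z|/N-N\epsilon\big)+O(h^2),\\
z'&=z-sN+h(-k+Nz+Ns\epsilon)+O(h^2),\\
k'&=k-s+O(h),\\
v'\cdot d'&=v\cdot d-\mu s-\mu h^2N(z-s\epsilon)+O(\mu h^3).
\end{aligned}$$

In the last line, the terms linear in the increments of (18) sum to exactly $-\mu s$.

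*Two steps.* By (19), $z=O(h)$, so $z'=-sN+O(h)$ and the second step has sign $-s$. Combining the two steps gives

$$\begin{aligned}
(h'')^{-2}&=h^{-2}+4(1+\vartheta)+O(h),\\
\epsilon''&=\epsilon+h(D-2N\epsilon)+O(h^2),\\
z''&=z-h(Ds+2k)+O(h^2),\\
m''&=m+h^2\big(2\vartheta m+(N^2-\vartheta)s\big)+O(h^3).
\end{aligned}$$

Also $\vartheta''=\vartheta+O(h^2)$. The terms containing $s$ cancel in $\tilde m$, leaving

$$\tilde m''=\Big(1-\frac{2N^2(1-\vartheta)}Dh^2\Big)\tilde m+O(h^3).$$

For small $h_*$, each condition in (19) is now preserved.

- The increment of $h^{-2}$ lies in $[3,8]$, since $\vartheta\le4\alpha<1$. This preserves the first two conditions and gives $h\to0$.
- We have $|\epsilon''|\le(1-2Nh)N+Dh+O(h^2)\le N$.
- The variable $z$ moves in the direction $-s$ by an amount in $[Dh/2,3Dh/2]$. So $|z''|\le3Dh/2\le2Dh''$.
- The contraction of $\tilde m$ is of order $h^2$ and the error is $O(h^3)$. So $|\tilde m''|\le D/8$.

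If $t_0>h_*^{-2}/4$, the strict form of (19) at $t=0$ defines a nonempty open set $\mathcal U$. Indeed, it contains points with $e=x=0$.

It remains to exclude ties $z=0$. In the region visited, each branch $s=\pm1$ of (18) is smooth with Jacobian $I+O(h)$. Preimages of null sets are therefore null. Taking a countable union over times and finite sign sequences, only a null set of initial matrices ever meets a tie.

For all other points of $\mathcal U$, (19) holds at every even time, and $e,x$ are bounded at all times. Thus $v/\rho\to\bar a$ and $d/\rho\to0$, so

$$Q^{(t)}/\rho^{(t)}\longrightarrow a_1a_2\begin{bmatrix}1&1\\1&-1\end{bmatrix}.\qquad∎$$

## REFERENCES

[1] H. A. Inan, A. T. Erdogan, and S. Cruces, "Stationary point characterization for a class of BCA algorithms," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[2] P. Comon and C. Jutten, Eds., *Handbook of Blind Source Separation*. Academic Press, 2010.

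[3] D.-T. Pham, "Blind separation of instantaneous mixture of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[4] S. Cruces, "Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[5] A. T. Erdogan, "A class of bounded component analysis algorithms for the separation of both independent and dependent sources," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[6] G. Tatli and A. T. Erdogan, "Polytopic matrix factorization: Determinant maximization based criterion and identifiability," arXiv:2202.09638.

[7] J. Hu and K. Huang, "Identifiable bounded component analysis via minimum volume enclosing parallelotope," in *Proc. ICASSP*, 2023.

[8] D.-T. Pham and F. Vrins, "Discriminacy of the minimum range approach to blind separation of bounded sources," in *Proc. ESANN*, 2006, pp. 377–382.

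[9] P. Bianchi, W. Hachem, and S. Schechtman, "Stochastic subgradient descent escapes active strict saddles on weakly convex functions," arXiv:2108.02072.

[10] D. Davis, D. Drusvyatskiy, and L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization," arXiv:2108.11832.

[11] D. Davis, M. Díaz, and D. Drusvyatskiy, "Escaping strict saddle points of the Moreau envelope in nonsmooth optimization," arXiv:2106.09815.

[12] L. Yu and N. Huang, "Strict saddle avoidance and escape times in sparse optimization without strict complementarity," arXiv:2612.49702.

[13] P. Wang, M. Díaz, and L. Jiang, "Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization," arXiv:2611.01384.

[14] Y. Zhang, P. Liang, and M. Charikar, "A hitting time analysis of stochastic gradient Langevin dynamics," in *Proc. COLT*, 2017.

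[15] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and M. Zhang, "Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo," arXiv:2202.05214.

[16] J.-L. Goffin, "On convergence rates of subgradient optimization methods," *Math. Program.*, vol. 13, 1977.

[17] D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette, "Subgradient methods for sharp weakly convex functions," *J. Optim. Theory Appl.*, vol. 179, 2018.

[18] A. Weber and M. Wojciechowski, "On the Pełczyński conjecture on Auerbach bases," arXiv:1608.00495.

[19] J. Li, "Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions," arXiv:2610.11298.

[20] S. Li and J. Hu, "Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance," arXiv:2610.07777.
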